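# ARM-COUNT-FREE INFORMATION GROWTH IN LINEAR BANDITS VIA LAPLACE SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a smoothed linear bandit, an adversary places $K$ contexts in $\mathbb R^d$, nature perturbs them, and the learner selects the one with the largest score. Selection can remove much of the perturbation's variance. For Gaussian noise and convex scores such as LinUCB, the best known guarantee keeps a fraction of order $1/\log K$, and this loss multiplies the certification time in online clustering of bandits. We ask whether some perturbation law avoids the loss, and which law resists selection best. We prove that under the elliptical multivariate Laplace law, *every convex score keeps at least half of the covariance*, for all $K$, all $d$ and all adversarial centers. The constant $1/2$ is sharp. For $d\ge3$, this law is also the unique isotropic law that minimizes the worst-case density of a projection of the selected context. No log-concave law has such a guarantee: the best fraction in that class is $\Theta(1/\min\{d,\log K\})$, and the Gaussian fraction is $(1+o(1))/(2\log K)$. Consequently, under Laplace smoothing, LinUCB certifies an agent without the factor $\log K$. Our analysis also reduces the dependence of the known Gaussian burn-in on the size of the centers from quadratic to logarithmic, which is optimal.

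## 1 Introduction

A linear bandit learner observes rewards only for the contexts it selects. To estimate the whole preference vector, it needs those contexts to vary in every direction. Smoothed analysis supplies this variation by adding independent noise to adversarial contexts (Kannan et al., 2018; Raghavan et al., 2018). However, the learner sees the noise before it chooses, so the selected context may vary much less than each candidate.

Anonymous (2027) meet this issue in online clustering of bandits. Their algorithm LC-CLUB-L lets an agent share data once its own LinUCB observations certify its preference vector. They show that, under Gaussian noise, every convex score retains a fraction $\alpha_K=[256\log(2eK)]^{-1}$ of the covariance. They also show that, for uniform noise on a sphere, a convex score can reduce the fraction to order $K^{-2}$. Two rotation-invariant laws with the same covariance can therefore respond very differently to selection. This motivates our first question:

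> *Is there a perturbation law whose covariance survives every convex score, whatever the number of arms and the dimension?*

On the line, the Laplace law is a natural candidate. A convex score conditions the winner to lie outside an interval, and exponential tails are memoryless. This argument does not carry over to independent Laplace coordinates, whose projections onto most directions are nearly Gaussian. In fact, we show that every log-concave law fails in high dimension.

The answer is nevertheless yes. It suffices to give each arm Gaussian noise with its own exponentially distributed variance. The resulting multivariate Laplace law has a form of memorylessness in all dimensions. Conditioned to avoid *any convex set*, each of its projections is at least as spread out as an exponential variable. This raises a second question:

> *Among all laws with a given covariance, which one resists convex selection best?*

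We measure resistance by the largest density that selection can create in a one-dimensional projection. By this measure, the multivariate Laplace law is the unique optimum.

**Main contributions.**

- *A sharp inequality free of $K$ and $d$.* Under Laplace smoothing, convex selection retains half of the covariance and obeys a sharp small-ball bound (Theorem 1). The corresponding density bound characterizes the law (Theorem 2).
- *A barrier for log-concave noise.* The best log-concave law retains $\Theta(1/\min\{d,\log K\})$ of its covariance. We also find the exact asymptotic constant for the Gaussian (Theorem 3).
- *Faster information growth and certification.* The Gram matrix grows at a rate independent of $K$ under Laplace smoothing. For both Laplace and Gaussian noise, the burn-in is logarithmic in the size of the centers (Theorem 4, Proposition 1 and Corollary 1).

## 2 Related Work

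**Context diversity under selection.** Kannan et al. (2018) introduced the smoothed model and analyzed an arm's noise conditional on beating its competitors. Sivakumar et al. (2020) obtained an $\Omega(1/\log K)$ second-moment bound for greedy selection under Gaussian noise. The closest result to ours is Theorem 2 of Anonymous (2027), which treats all convex scores. We reuse its observation that an arm loses on a convex set, and its decomposition into half-lines. Kim & Oh (2024) analyze greedy selection under a bound on the gradient of the log-density, which covers products of Laplace laws. Manikantan & Bhattacharjee (2026) study the bulk spectrum and upper outliers of designs selected from centered Gaussian arms. To our knowledge, earlier work neither optimizes over the noise law nor gives a bound uniform in $K$, $d$ and the centers.

Table 1: Fraction of the noise covariance retained in the worst direction.

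| Noise | Scores | Retained fraction | Source |
|---|---|---|---|
| Gaussian | linear | $\Omega(1/\log K)$, second moment | Sivakumar et al. (2020) |
| Gaussian | convex | $\ge[256\log(2eK)]^{-1}$ | Anonymous (2027) |
| Sphere, fixed $d$ | convex | $O(K^{-2})$ | Anonymous (2027) |
| Gaussian, $d\ge3$ | convex | $(1+o(1))/(2\log K)$ | Theorem 3 |
| Best log-concave law | convex | $\Theta(1/\min\{d,\log K\})$ | Theorem 3 |
| **Multivariate Laplace** | **convex** | **$\ge1/2$, sharp** | Theorem 1 |

**Exponential tails and monotonicity.** The multivariate Laplace law is classical (Kotz et al., 2001). Bounded hazard rates of scalar perturbations also matter for follow-the-perturbed-leader (Abernethy et al., 2015). Our main tool is the monotonicity theorem of Efron (1965). The uniqueness proof reverses the comparison with the two-sided exponential law used by Bobkov & Houdré (1997). The barrier combines a level-set estimate in the style of Klartag & Milman (2005) with the hazard-rate treatment of maxima in Boucheron & Thomas (2012).

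**Lower tails of Gram matrices.** Our passage from one round to many follows the martingale small-ball method (Simchowitz et al., 2018). We average over directions, as Oliveira (2016) and Mourtada (2022) do for independent samples.

## 3 Model and Assumption

**Notation.** A law is *isotropic* if it has mean zero and covariance $I$. Throughout, $\zeta$ is exponential with mean one, $G$ is standard normal with density $\phi$, and $C$ denotes universal constants. The *multivariate Laplace law* $\mathrm{Lap}_d$ is the law of
$$\xi=\rho Z,\qquad \rho^2\sim\mathrm{Exp}(1),\quad Z\sim\mathcal N(0,I_d),$$
with $\rho>0$ and $Z$ independent. It is isotropic, and each unit projection has density $f(z)=2^{-1/2}e^{-\sqrt2|z|}$.

**Assumption 1 (Perturbed contexts).** Before round $t$, an adversary uses the past to choose centers $\mu_{t,a}$ with $\|\mu_{t,a}\|\le M_0$ and a matrix $\Sigma_t$ with $0\prec\sigma_-^2I\preceq\Sigma_t\preceq\sigma_+^2I$. The learner chooses, jointly measurably, a convex score $s_t:\mathbb R^d\to\mathbb R$. Let $\mathcal P_t$ contain the past and these choices. Given $\mathcal P_t$,
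$$x_{t,a}=\mu_{t,a}+\Sigma_t^{1/2}\xi_{t,a},\qquad \xi_{t,1},\dots,\xi_{t,K}\overset{\rm iid}{\sim}\nu,$$
where $\nu$ is isotropic. The selected context $x_t$ maximizes $s_t$ over the candidates, with ties going to the smallest index.

For $\nu=\mathcal N(0,I_d)$, this is the model of Anonymous (2027). In one-round statements we drop $t$, write $x_*$ for the selected context, and allow arbitrary centers. A *stream* is a set of rounds in which the membership of round $t$ is $\mathcal P_t$-measurable. Its Gram matrix $S_n$ sums $x_tx_t^\top$ over its first $n$ rounds.

For $\Sigma=I$ and a unit vector $v$, define the *retained fraction* and the *peak density* by
$$r_K(\nu)=\inf_{\mu,s}\lambda_{\min}(\mathrm{Cov}(x_*)),\qquad h(\nu,v)=\sup_{K,\mu,s,J}\frac{\mathbb P(v^\top x_*\in J)}{|J|},$$
where $J$ ranges over bounded intervals of positive length. A *loss* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ of at most polynomial growth.

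## 4 Laplace Smoothing: The Optimal Perturbation

**Theorem 1 (Information under Laplace smoothing).** *Let $\nu=\mathrm{Lap}_d$. Fix any $d,K\ge1$, any centers, any $\Sigma\succ0$ and any convex score. For $v\ne0$, put $b_v=\sqrt{v^\top\Sigma v/2}$. Then, for every loss $\psi$ and every $m\in\mathbb R$,*
$$\mathbb E\,\psi(|v^\top x_*-m|)\ \ge\ \inf_{c\in\mathbb R}\mathbb E\,\psi(|b_v\zeta-c|).\tag{1}$$
*In particular, for every bounded interval $J$,*
$$\mathrm{Cov}(x_*)\succeq\tfrac12\Sigma,\qquad \mathbb P(v^\top x_*\in J)\le1-e^{-|J|/b_v}.\tag{2}$$
*For each $d\ge3$, none of these bounds can be improved uniformly in $K$.*

**Comparison with prior guarantees.** At $K=40$, the Gaussian guarantee $\alpha_K$ is below $1/1300$, whereas (2) gives $1/2$. The two bounds concern different laws. Theorem 3 shows that a gap of order $\log K$ persists under the best possible Gaussian analysis.

**Proof sketch.** The Gaussian proof conditions on everything except one coordinate of the noise. In high dimension this would nearly reveal $\rho$ and return us to the Gaussian case, so we keep $\rho$ random. (i) Given its competitors, an arm wins exactly when $\xi$ avoids a convex set. (ii) Suppose the set contains the origin, and condition on the part of $Z$ orthogonal to $v$. The winning event then splits into two events, increasing in $(\rho,v^\top Z)$ and in $(\rho,-v^\top Z)$ respectively. (iii) Efron's theorem, applied to $\log\rho$ and $\log|v^\top Z|$, shows that on each event $\pm v^\top\xi$ is a mixture of shifted exponentials. (iv) If the set misses the origin, at least one of $\pm\xi$ wins, and a rearrangement reduces the problem to a half-line. Appendix A.1 gives the proof.

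**Remark 1 (Other scale mixtures).** The proof of (1) uses only two facts: $\log\rho$ has a positive log-concave density, and $e^{z/b}f(z)$ is nondecreasing, where $f$ is the density of $\rho G$. It therefore also covers the standard multivariate Student law with $k$ degrees of freedom, with $b_v=\frac{2\sqrt k}{k+1}\sqrt{v^\top\Sigma v}$.

By (2), $h(\mathrm{Lap}_d,v)\le\sqrt2$ in every direction. No other law achieves this.

**Theorem 2 (Optimality and uniqueness).** *Let $d\ge3$ and let $\nu$ be any isotropic law. Then $h(\nu,v)\ge\sqrt2$ for every unit $v$, with equality for all $v$ if and only if $\nu=\mathrm{Lap}_d$. Moreover, if $h=h(\nu,v)$ is finite and $m$ is the median of $v^\top\xi$, then $\mathbb P(v^\top\xi>m+z)\ge\frac12e^{-hz}$ for all $z\ge0$.*

Exponential tails are thus the lightest ones compatible with a density bound free of $K$.

## 5 The Log-Concave Barrier

Every projection of $\mathrm{Lap}_d$ onto a line is log-concave. The law itself is not log-concave for $d\ge2$, since its density is unbounded. The next result shows that leaving the log-concave class is necessary.

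**Theorem 3 (Retention under log-concave noise).** *Let $K\ge2$.*

*(a) Every isotropic log-concave law $\nu$ on $\mathbb R^d$ has a unit direction $\theta$ with*
$$\mathrm{Var}\Big(\max_{a\le K}\theta^\top\xi_a\Big)\le\frac{C}{\min\{d,\log K\}}.\tag{3}$$
*The supremum of $r_K(\nu)$ over these laws is $\Theta(1/\min\{d,\log K\})$.*

*(b) As $K\to\infty$, $r_K(\mathcal N(0,I_d))=(1+o(1))/(2\log K)$, uniformly in $d\ge3$.*

**Remark 2 (The barrier applies to every no-regret policy).** Take the direction $\theta$ in (3) as the preference vector, $\Sigma_t=I$, and all centers equal to $-(\mathbb E\max_a\theta^\top\xi_a)\theta$. Then every policy with sublinear expected regret, whether or not it uses convex scores, satisfies
$$\limsup_{n\to\infty}\ \mathbb E\lambda_{\min}(S_n)/n\le C/\min\{d,\log K\}.$$
Appendix A.3 proves this together with the theorem.

## 6 Information Growth and Local Certification

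Put $L=M_0+2\sigma_+(d+\log K+1)$.

**Theorem 4 (Anytime information growth).** *Under Assumption 1, fix a stream and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\nu=\mathrm{Lap}_d$ and $0<\varepsilon\le1/2$, then $\lambda_{\min}(S_n)\ge\frac12(1-\varepsilon)n\sigma_-^2$ for all attained*
$$n\ge n_0(\varepsilon,\delta):=\frac{C}{\varepsilon^2}\Big(d\log\frac{L}{\varepsilon\sigma_-}+\log\frac2\delta\Big).$$

*(b) If $\nu=\mathcal N(0,I_d)$, then $\lambda_{\min}(S_n)\ge\frac14\alpha_Kn\sigma_-^2$ for all attained $n\ge n_0(1/2,\delta)$.*

**Comparison with prior guarantees.** Uniform exploration guarantees the rate $\sigma_-^2$. By part (a), LinUCB asymptotically secures at least half of that rate. Part (b) has the same model and conclusion as the Gram bound of Anonymous (2027, Theorem 2). Their burn-in is at least of order
$$\frac{M_0^2+\sigma_+^2(d+\log K)}{\sigma_-^2}\,\log(2K)\log\frac d\delta .$$
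Ours depends only logarithmically on $M_0/\sigma_-$ and $\sigma_+/\sigma_-$, and doubly logarithmically on $K$. The remaining dependence on $M_0$ is necessary.

**Proposition 1 (Necessity of the burn-in).** *Let $K=1$, $d\ge2$ and $\Sigma_t=\sigma^2I$, with Gaussian or Laplace noise. Suppose $\ell:=\lfloor\log_{400}(M_0/(2\sigma\sqrt d))\rfloor\ge1$. At $n=(d-1)\ell$, an adversary can force $\lambda_{\min}(S_n)<\frac14\alpha_1n\sigma^2$ with probability at least $1/2$.*

**Certification threshold.** In the clustering problem, $u$ agents have parameters with $\|\theta_i\|\le S$. Distinct parameters are at least $\widetilde\gamma$ apart, where $0<\widetilde\gamma\le2S$ is known. The arriving agent $i_t$ is $\mathcal P_t$-measurable, and its reward is $x_t^\top\theta_{i_t}$ plus conditionally $R$-sub-Gaussian noise.

LC-CLUB-L certifies an agent after a fixed number of its own rounds. It then links the agent to every certified agent whose personal ridge estimate is within $\widetilde\gamma/2$ of its own. It selects arms by personal LinUCB before certification and by pooled LinUCB afterwards. For horizon $T$ and $\delta\le1/4$, take the ridge parameter $\lambda=R^2/S^2$ and set
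$$L_T=M_0+2\sigma_+\Big(d+\log\frac{KT}\delta\Big),\qquad \beta_n=R\sqrt{d\log\Big(1+\frac{nL_T^2}{d\lambda}\Big)+2\log\frac u\delta}+R.$$
Let $n_*$ be the smallest integer $n\ge n_0(1/2,\delta/u)$ with $8\beta_n<\sigma_-\widetilde\gamma\sqrt n$.

**Corollary 1 (Certification without the factor $\log K$).** *Let $\nu=\mathrm{Lap}_d$ and certify at own count $n_*$. With probability at least $1-3\delta$, at every round up to $T$, two certified agents are linked exactly when they have the same parameter. Moreover,*
$$n_*=O\bigg(\Big(1+\frac{R^2}{\sigma_-^2\widetilde\gamma^2}\Big)\Big(d\log\frac{SL_T}{\sigma_-\widetilde\gamma}+\log\frac u\delta\Big)\bigg).\tag{4}$$

The Gaussian threshold of Anonymous (2027, Eq. 42) carries the overall factor $1/\alpha_K\asymp\log(2K)$. In (4), $K$ appears only through $\log L_T$, and hence as $\log\log K$.

## 7 Conclusion

The logarithmic loss of information under convex selection is a property of the noise law. In high dimension every log-concave law suffers it. The multivariate Laplace law loses at most a factor of two, and it is the unique best law for anti-concentration. Appendix B discusses the scope of these results.

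## A PROOFS

### A.1 Laplace Noise Outside a Convex Set

For a loss $\psi$ and $b>0$, write $\psi_b=\inf_c\mathbb E\psi(|b\zeta-c|)$. Call a finite measure $\pi$ on $\mathbb R$ *$b$-dispersed* if
$$\int\big[\psi(|z-m|)-\psi_b\big]\,\pi(dz)\ge0\quad\text{for every loss $\psi$ and every $m\in\mathbb R$}.$$
This property is preserved by translation, reflection, sums and mixtures. Dilation by $c>0$ changes $b$ to $cb$.

**Lemma 1 (Exponential mixtures).** *If $q:\mathbb R\to[0,\infty)$ is integrable and $e^{z/b}q(z)$ is nondecreasing, then $q(z)\,dz$ is $b$-dispersed.*

*Proof.* Integrability forces $e^{z/b}q(z)\to0$ as $z\to-\infty$. Hence $e^{z/b}q(z)=\omega((-\infty,z])$ almost everywhere, for a nonnegative Stieltjes measure $\omega$. Therefore
$$q(z)=\int b^{-1}e^{-(z-y)/b}\,\mathbf 1\{z\ge y\}\cdot be^{-y/b}\,\omega(dy).$$
This is a mixture of the laws of $y+b\zeta$, each of which is $b$-dispersed by definition. □

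We use the following theorem of Efron (1965); see also Saumard & Wellner (2017, Theorem 3.2). Let $p_1,p_2$ be positive log-concave densities on $\mathbb R$, and let $\Psi:\mathbb R^2\to\mathbb R$ be bounded, Borel and nondecreasing in each argument. Then
$$y\mapsto\frac{\int\Psi(x,y-x)\,p_1(x)p_2(y-x)\,dx}{\int p_1(x)p_2(y-x)\,dx}\quad\text{is nondecreasing.}\tag{5}$$

In the next two lemmas $b=1/\sqrt2$, so that $e^{z/b}f(z)$ is nondecreasing on $\mathbb R$. A set is *increasing* if its indicator is nondecreasing in each argument.

**Lemma 2 (Increasing events).** *Let $\mathcal U\subseteq(0,\infty)\times\mathbb R$ be Borel and increasing, and let $G$ be independent of $\rho$. Then the measure $\mathbb P(\rho G\in\cdot\,,\ (\rho,G)\in\mathcal U)$ is $b$-dispersed.*

*Proof.* The measure has density
$$q(z)=\mathbb E\big[\mathbf 1_{\mathcal U}(\rho,z/\rho)\,\rho^{-1}\phi(z/\rho)\big]\le f(z).$$
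We verify the hypothesis of Lemma 1 on each side of zero and then across zero.

On $(-\infty,0]$, both $\mathbf 1_{\mathcal U}(\rho,z/\rho)$ and $\phi(z/\rho)$ are nondecreasing in $z$. Hence so is $e^{z/b}q(z)$.

On $(0,\infty)$, apply (5) to the densities of $\log\rho$ and $\log|G|$,
$$p_1(x)=2\exp(2x-e^{2x}),\qquad p_2(x)=2e^x\phi(e^x).$$
Both are log-concave. Take $\Psi(x_1,x_2)=\mathbf 1_{\mathcal U}(e^{x_1},e^{x_2})$ and $y=\log z$. The numerator in (5) equals $2zq(z)$ and the denominator equals $2zf(z)$. Thus $q/f$ is nondecreasing, and so is its product with $e^{z/b}f(z)$.

Finally, for $z>0$ we have $q(z)\ge\mathbb E[\mathbf 1_{\mathcal U}(\rho,0)\rho^{-1}\phi(z/\rho)]$. By monotone convergence, the right side tends to $q(0)$ as $z\downarrow0$. So there is no downward jump at zero. □

**Lemma 3 (Memorylessness outside convex sets).** *Let $\xi\sim\mathrm{Lap}_d$, let $\mathcal C\subseteq\mathbb R^d$ be convex and Borel, and let $\|v\|=1$. Then the measure $\mathbb P(v^\top\xi\in\cdot\,,\ \xi\notin\mathcal C)$ is $b$-dispersed.*

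*Proof. Case 1: $0\in\mathcal C$.* Write $Z=Gv+Z_\perp$ and condition on $Z_\perp=y$. The pair $(\rho,G)$ keeps its law, and $v^\top\xi=\rho G$. For $r>0$, put
$$J_r=\{g\in\mathbb R:\ r(y+gv)\in\mathcal C\}.$$
Each $J_r$ is an interval. Since $\mathcal C$ is convex and contains $0$, we have $J_{r'}\subseteq J_r$ whenever $r'\ge r$. The closures in $[-\infty,\infty]$ of the nonempty $J_r$ are nested compact sets, so they share a point $g_0$. If every $J_r$ is empty, take $g_0=0$. Define
$$\mathcal U_+=\{(r,g):g>g_0,\ g\notin J_r\},\qquad \mathcal U_-=\{(r,g):g<g_0,\ g\notin J_r\}.$$
Up to the null event $G=g_0$, these sets partition the event $\xi\notin\mathcal C$.

We claim that $\mathcal U_+$ is increasing. Let $(r,g)\in\mathcal U_+$, $r'\ge r$ and $g'\ge g$. If $g'\in J_{r'}$, then $g'\in J_r$. The interval $J_r$ then has $g_0$ in its closure, so it contains $(g_0,g']$ and hence $g$. This is a contradiction, so $(r',g')\in\mathcal U_+$.

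By the same argument, the image of $\mathcal U_-$ under $g\mapsto-g$ is increasing. Lemma 2 and the symmetry of $G$ show that both parts give $b$-dispersed measures. Add them and average over $y$.

*Case 2: $0\notin\mathcal C$.* Let $q$ be the density of the measure. Convexity prevents $\xi$ and $-\xi$ from both lying in $\mathcal C$. Since $\xi$ is symmetric, almost everywhere
$$q(z)\le f(z),\qquad q(z)+q(-z)\ge f(z).\tag{6}$$
These conditions are invariant under reflection, so it suffices to treat $m\ge0$. Put $w(z)=\psi(|z-m|)-\psi_b$. For $z>0$ we have $w(z)\le w(-z)$, and therefore
$$\begin{aligned}w(z)q(z)+w(-z)q(-z)&\ge w(z)f(z)+w(-z)\big[q(z)+q(-z)-f(z)\big]\\&\ge\big[w(z)+\min\{0,w(-z)\}\big]f(z).\end{aligned}$$
The first step uses $q\le f$. The second uses $0\le q(z)+q(-z)-f(z)\le f(z)$.

The function $z\mapsto w(-z)$ is nondecreasing on $(0,\infty)$. It is therefore negative exactly on an initial interval, with endpoint $z_0\in[0,\infty]$. Integrating over $z>0$ gives
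$$\int_{\mathbb R}wq\ \ge\ \int_{-z_0}^\infty wf .$$
The right side is nonnegative by Lemma 1, applied to $f(z)\mathbf 1\{z>-z_0\}$. □

For sharpness, we show that one convex score can imitate a threshold rule.

**Lemma 4 (Threshold selection).** *Let $d\ge3$, $\Sigma=I$, $\|v\|=1$ and $\tau\in\mathbb R$, with any isotropic $\nu$. Put $Y_a=v^\top\xi_a$. Let $j$ be the largest index with $Y_j>\tau$, and let $j=1$ if there is none. There is a sequence of centers and convex scores along which $|v^\top x_*|\le\max_a|Y_a|$ and, for every outcome, $v^\top x_*=Y_j$ eventually.*

*Proof.* Since $d\ge3$, we can choose distinct unit vectors $w_1,\dots,w_K$ orthogonal to $v$. For an integer $A\to\infty$, put $N=A^{K+1}$, $\mu_a=N^2w_a$ and
$$s(x)=\max_{k\le K}\Big\{A^k(v^\top x-\tau)_+-k+\frac{w_k^\top x}{N}-N\Big\}.$$
This score is convex, and $v^\top x_a=Y_a$. At $x_a$, the $k$-th term equals
$$A^k(Y_a-\tau)_+-k-N(1-w_k^\top w_a)+w_k^\top\xi_a/N,$$
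which tends to $-\infty$ for $k\ne a$. Hence $s(x_a)=A^a(Y_a-\tau)_+-a+o(1)$, and arm $j$ eventually wins. □

Write $Y=v^\top\xi$ and $p=\mathbb P(Y>\tau)$. By independence, the law of $Y_j$ is
$$\big(1-(1-p)^K\big)\,\mathrm{Law}(Y\mid Y>\tau)+(1-p)^K\,\mathrm{Law}(Y\mid Y\le\tau).\tag{7}$$

*Proof of Theorem 1.* Fix an arm $a$ and condition on the other arms. Arm $a$ loses exactly when
$$s(x_a)\le\max_{k<a}s(x_k)\qquad\text{or}\qquad s(x_a)<\max_{k>a}s(x_k).$$
These are two nested sublevel sets of the convex function $\xi_a\mapsto s(\mu_a+\Sigma^{1/2}\xi_a)$, so their union is convex. Apply Lemma 3 in the direction $\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$, then dilate and translate. The conditional measure $\mathbb P(v^\top x_a\in\cdot\,,\ a\text{ wins})$ is thus $b_v$-dispersed. Averaging over the other arms and summing over $a$ proves (1).

For $\psi(z)=z^2$, the right side of (1) is $b_v^2=v^\top\Sigma v/2$. For $\psi(z)=\mathbf 1\{z>|J|/2\}$, it is $e^{-|J|/b_v}$. Taking $m$ to be the mean of $v^\top x_*$ in the first case and the midpoint of $J$ in the second gives (2).

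For sharpness, reduce to $\Sigma=I$ by a linear change of variables and use Lemma 4 with $\tau=0$. By (7), $Y_j$ has the law of $b\zeta$ with weight $1-2^{-K}$ and the law of $-b\zeta$ with weight $2^{-K}$. Let $A\to\infty$ using dominated convergence, and then let $K\to\infty$. The left side of (1) tends to $\mathbb E\psi(|b\zeta-m|)$, and $m$ is arbitrary. □

### A.2 Optimality and Uniqueness

*Proof of Theorem 2.* Assume $h=h(\nu,v)<\infty$, and let $F$ be the distribution function of $Y=v^\top\xi$. Taking $K=1$ shows that $F$ is $h$-Lipschitz. Lemma 4 and (7), with $K\to\infty$, give
$$F(\tau+\ell)-F(\tau)\le h\ell\,(1-F(\tau))\qquad(\tau\in\mathbb R,\ \ell>0).$$
The same argument applies to $-v$. Hence
$$F'\le h\min\{F,1-F\}\quad\text{almost everywhere}.\tag{8}$$
On the open interval where $0<F<1$, both $\log F$ and $\log(1-F)$ are therefore $h$-Lipschitz. That interval must then be all of $\mathbb R$, and the tail bound follows.

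Let $\Lambda$ be the distribution function of the density $\frac h2e^{-h|z|}$, so that $\Lambda'=h\min\{\Lambda,1-\Lambda\}$. The map $g=\Lambda^{-1}\circ F$ is nondecreasing and locally Lipschitz, and (8) gives $g'\le1$. Also, $g(Y)$ has distribution function $\Lambda$. For an independent copy $Y'$ of $Y$,
$$\frac2{h^2}=\tfrac12\mathbb E\big(g(Y)-g(Y')\big)^2\le\tfrac12\mathbb E(Y-Y')^2=1.$$
This proves $h\ge\sqrt2$.

If $h=\sqrt2$, then $g(Y)-g(Y')=Y-Y'$ almost surely, so $Y-g(Y)$ is constant. Both variables have mean zero, so $Y=g(Y)$ has density $f$. If this holds for every $v$, the Cramér–Wold theorem gives $\nu=\mathrm{Lap}_d$. The converse follows from (2). □

### A.3 Gaussian and Log-Concave Noise

We first record the half-line decomposition of Anonymous (2027). Let $\Sigma=I$ and $\|v\|=1$. Condition on the arms other than $a$ and on the part of $\xi_a$ orthogonal to $v$. Arm $a$ then loses on an interval of values of $v^\top\xi_a$. It therefore wins on at most two disjoint half-lines, where we count $\mathbb R$ as a half-line.

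Call their conditional probabilities $p_{a,\pm}$, so that $\sum_{a,\pm}\mathbb Ep_{a,\pm}=1$. The law of $v^\top x_*$ is a mixture of translates of the half-line conditional laws, with these probabilities as weights. For every $\varepsilon>0$,
$$\sum_{a,\pm}\mathbb E\big[p_{a,\pm}\mathbf 1\{p_{a,\pm}<\varepsilon/(2K)\}\big]\le\varepsilon.\tag{9}$$

*Proof of Theorem 3(b).* Let $V(p)=\mathrm{Var}(G\mid G>\tau_p)$, where $\mathbb P(G>\tau_p)=p$. This function is continuous and positive on $(0,1]$. Given $G>\tau>0$, the variable $\tau(G-\tau)$ has density proportional to $e^{-y-y^2/(2\tau^2)}$ on $y>0$. Dominated convergence gives
$$V(p)\sim\tau_p^{-2}\sim\frac1{2\log(1/p)}\qquad(p\to0).$$
By (9), in every dimension,
$$r_K(\mathcal N(0,I_d))\ge(1-\varepsilon)\inf_{p\ge\varepsilon/(2K)}V(p).\tag{10}$$
Taking $\varepsilon=1/\log K$ proves the lower bound.

For the upper bound, use Lemma 4 with $p=(\log K)/K$. Put $m=\mathbb E[G\mid G>\tau_p]=O(\sqrt{\log K})$. By (7) and dominated convergence,
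$$r_K\le\mathbb E(Y_j-m)^2\le V(p)+(1-p)^{K-1}(1+m^2)=\frac{1+o(1)}{2\log K}.\qquad\square$$

**Lemma 5 (A direction with a light tail).** *Let $\xi$ be isotropic and log-concave in $\mathbb R^d$, and let $k\le d$ be a positive integer. Some unit vector $\theta$ satisfies $\mathbb P(\theta^\top\xi>900\sqrt k)\le e^{-2k}$.*

*Proof.* By Prékopa's theorem, the first $k$ coordinates of $\xi$ have an isotropic log-concave density $p$. Take its upper semicontinuous version, with maximum $M=p(x_0)$. Its entropy is at least $-\log M$ and at most the Gaussian entropy. Hence $M\ge(2\pi e)^{-k/2}$.

Log-concavity gives $\sqrt{Mp(x)}\le p((x+x_0)/2)$, and so $\int\sqrt{Mp}\le2^k$. The convex set $B=\{p\ge e^{-6k}M\}$ therefore satisfies
$$\int_{B^c}p\le e^{-3k}\int\sqrt{Mp}\le e^{-2k},\qquad \mathrm{vol}(B)\le\frac{e^{6k}}M<1800^k.$$
Thus $B$ misses some point $x\in[-900,900]^k$. Separating $x$ from $B$ gives a unit vector $\theta\in\mathbb R^k$ with $\theta^\top y\le\theta^\top x\le900\sqrt k$ for all $y\in B$. □

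*Proof of Theorem 3(a).* If $K<e^4$, the variance in (3) is at most $K$ in any direction, which suffices. Otherwise put $k=\min\{d,\lfloor\frac14\log K\rfloor\}$ and take $\theta$ from Lemma 5. Write $Y_a=\theta^\top\xi_a$ and $Y^*=\max_aY_a$.

The survival function of $Y_1$ is log-concave. Hence $y\mapsto-\log\mathbb P(Y_1>y)$ is a convex increasing bijection from the interior of the support onto $(0,\infty)$. Its inverse $Q$ is concave. We may write $Y^*=Q(\zeta^*)$, where $\zeta^*$ is the maximum of $K$ independent standard exponentials and $\mathrm{Var}(\zeta^*)=\sum_{i\le K}i^{-2}<2$.

Put $\tau=Q(2k)$. Lemma 5 gives $\tau\le900\sqrt k$, and Chebyshev's inequality gives $Q(1)\ge-\sqrt2$. By concavity, the slope of $Q$ on $[2k,\infty)$ is at most
$$\frac{Q(2k)-Q(1)}{2k-1}\le\frac{902}{\sqrt k}.$$
So $\max\{Y^*,\tau\}$ is a $(902/\sqrt k)$-Lipschitz function of $\zeta^*$, and its variance is at most $C/k$. Since $K\ge e^{4k}$,
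$$\mathbb E(\tau-Y^*)_+^2\le\mathbb E(\tau-Y_1)^2\,(1-e^{-2k})^{K-1}\le(1+900^2k)\,e^{-2k}\le C/k.$$
The identity $Y^*=\max\{Y^*,\tau\}-(\tau-Y^*)_+$ now proves (3). Equal centers and the score $\theta^\top x$ give the same upper bound on $r_K(\nu)$.

It remains to exhibit log-concave laws that match this bound. By (10) with $\varepsilon=1/2$, the Gaussian has $r_K=\Omega(1/\log K)$. Next consider the isotropic density proportional to $e^{-\sqrt2\|x\|_1}$. Its logarithm is $\sqrt{2d}$-Lipschitz along every line, the type of property used by Kim & Oh (2024). By Lemma 1 and reflection, each half-line conditional law is $(2d)^{-1/2}$-dispersed. Hence this law has $r_K\ge1/(2d)$. Take the better of the two laws. □

*Proof of Remark 2.* The best mean reward in round $t$ is a centered variable $Y_t^\circ$ with variance $\mathrm{Var}(Y^*)$. Write $\theta^\top x_t=Y_t^\circ-\Delta_t$, where $\Delta_t\ge0$ is the instantaneous regret. It is at most the range of $K$ log-concave variables, so $\mathbb E\Delta_t^3\le D$ for some $D<\infty$ independent of $t$. By Cauchy–Schwarz,
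$$\frac1n\sum_{t\le n}\mathbb E\Delta_t^2\le\Big(\frac Dn\sum_{t\le n}\mathbb E\Delta_t\Big)^{1/2}\to0.$$
Thus $\mathbb E[\theta^\top S_n\theta]/n\to\mathrm{Var}(Y^*)$, and (3) applies. □

### A.4 Information Growth and Certification

For Laplace noise, $\|\xi\|\le(\rho^2+\|Z\|^2)/2$. The same holds for Gaussian noise with $\rho=1$. In both cases,
$$\mathbb Ee^{\|\xi\|/2}\le\tfrac43\,2^{d/2}\le e^d.\tag{11}$$

**Lemma 6 (From one round to the Gram matrix).** *Under either noise law, suppose $\tau,\kappa>0$ satisfy $\mathbb E[e^{-(v^\top x_t)^2/\tau}\mid\mathcal P_t]\le e^{-\kappa}$ for all unit $v$ and all rounds of a stream. With probability at least $1-\delta$, for all attained $n\ge\log(2/\delta)$ and all $r>0$,*
$$\lambda_{\min}(S_n)\ge\tau\Big[\kappa n-\log\frac2\delta-d\log\Big(1+\frac2r\Big)\Big]-r^2n^2L^2.$$

*Proof.* Let $\pi$ be the uniform probability measure on the unit sphere, and index the stream's rounds by $k$. Consider the processes
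$$\int e^{\kappa n-v^\top S_nv/\tau}\,\pi(dv),\qquad \exp\Big(\tfrac12\sum_{k\le n}\max_a\|\xi_{k,a}\|-n(d+\log K)\Big),$$
held constant on rounds outside the stream. Both are nonnegative supermartingales starting at one, the second by (11). By Ville's inequality, both stay below $2/\delta$ with probability at least $1-\delta$.

On this event and for $n\ge\log(2/\delta)$, the second process gives $\sum_{k\le n}\|x_k\|\le nL$. Hence $\lambda_{\max}(S_n)\le n^2L^2$.

Let $v_0$ be a unit eigenvector for $\lambda_{\min}(S_n)$. If $v$ is a unit vector with $\|v-v_0\|\le r$, its component orthogonal to $v_0$ has norm at most $r$. Therefore
$$v^\top S_nv\le\lambda_{\min}(S_n)+r^2n^2L^2.$$
This cap has $\pi$-measure at least $(1+2/r)^{-d}$, because the sphere has an $r$-net with at most $(1+2/r)^d$ points. Restrict the first process to the cap and take logarithms. □

*Proof of Theorem 4.* We use $L/\sigma_-\ge\max\{4,d,\log(4eK)\}$ and
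$$d\log n\le an+d\log(d/a)\qquad(a>0).\tag{12}$$

(a) For $\eta>0$ we have $e^{-\eta y^2}=\mathbb Ee^{i\sqrt{2\eta}\,Gy}$. Also $|\mathbb Ee^{is\zeta}|=(1+s^2)^{-1/2}$. Since $(1+y)^{-1/2}\le1-y/2+3y^2/8$ for $y\ge0$,
$$\sup_c\mathbb Ee^{-\eta(\zeta-c)^2}\le\mathbb E(1+2\eta G^2)^{-1/2}\le1-\eta+\tfrac92\eta^2.$$
Put $\eta=\varepsilon/8$ and $b^2=\sigma_-^2/2$. Apply (1) with $\psi(z)=1-e^{-\eta z^2/b_v^2}$ and $m=0$. As $b_v\ge b$ for unit $v$, Lemma 6 applies with $\tau=b^2/\eta$ and $\kappa=\eta-\frac92\eta^2$. Choosing $r^2=\eta b^2/(nL^2)$ yields
$$\lambda_{\min}(S_n)\ge b^2\Big[\big(1-\tfrac{11}2\eta\big)n-\frac{D_n}\eta\Big],\qquad D_n=\log\frac2\delta+d\log\Big(1+\frac{8L}{\sigma_-}\sqrt{\frac n\varepsilon}\Big).$$
By (12) with $a=\eta^2$, we have $D_n\le2\eta^2n$ for all $n\ge n_0(\varepsilon,\delta)$, provided $C$ is large enough. The bracket is then at least $(1-\varepsilon)n$.

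(b) A standard normal conditioned on a half-line of probability $p$ has density at most $2\sqrt{\log(e/p)}$. For $p\ge1/2$ this is immediate. For $p<1/2$ it follows from the standard bounds $\phi(\tau_p)/p\le\tau_p+1$ and $p\le e^{-\tau_p^2/2}$, as in Anonymous (2027, Lemma 11).

Whiten the contexts and apply (9) with $\varepsilon=1/2$. At least half of the mixture representing $v^\top x_t$ then has density at most $2\sqrt{\log(4eK)}/\sigma_-$. Put $\tau=\sigma_-^2/(16\pi\log(4eK))$. Since $\int e^{-y^2/\tau}dy=\sqrt{\pi\tau}$, the mean of $e^{-y^2/\tau}$ under each such component is at most $1/2$. The overall mean is at most $3/4\le e^{-1/4}$.

Lemma 6 with $\kappa=1/4$ and $r^2=\tau/(16nL^2)$ gives
$$\lambda_{\min}(S_n)\ge\tau\Big[\frac{3n}{16}-\log\frac2\delta-d\log\Big(1+57(L/\sigma_-)^{3/2}\sqrt n\Big)\Big].$$
By (12), the right side is at least $\tau n/8$ for $n\ge n_0(1/2,\delta)$ and large enough $C$. Finally, $\log(4eK)\le2\log(2eK)$ gives $\tau/8\ge\alpha_K\sigma_-^2/4$. □

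*Proof of Proposition 1.* Rescale so that $\sigma=1$. Put $A=400$ and $N_k=A^k\sqrt d$. Index the rounds lexicographically by $(j,k)$, with $2\le j\le d$ and $1\le k\le\ell$. Write $\xi_{jk}[i]$ for coordinate $i$ of the noise in round $(j,k)$. Define
$$w_{j,k}=-\sum_{k'\le k}\frac{\xi_{jk'}[1]}{N_{k'}},\qquad \mu_{jk}=N_k(e_j-w_{j,k-1}e_1).$$
The adversary plays $\mu_{jk}$ if $|w_{j,k-1}|\le1$, and plays $0$ otherwise. These centers depend only on the past and have norm at most $2N_\ell\le M_0$. By Kolmogorov's inequality and a union bound over $j$, the probability that it ever plays $0$ is at most $2/A^2$.

For $v=e_1+\sum_{j\ge2}w_{j,\ell}e_j$, direct substitution gives
$$v^\top(\mu_{jk}+\xi_{jk})=N_k(w_{j,\ell}-w_{j,k})+\sum_{i\ge2}w_{i,\ell}\,\xi_{jk}[i].$$
The first term has second moment at most $2/A^2$. Given all the scales $\rho$, the noise coordinates are independent and centered. Since $\mathbb E\rho^4\le2$, the second term has second moment at most $4/A^2$.

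The sum of squares over all $n$ rounds therefore has mean at most $12n/A^2$. By Markov's inequality, it is at most $48n/A^2$ with probability at least $3/4$. As $\|v\|\ge1$, with probability at least $3/4-2/A^2>1/2$ we obtain $\lambda_{\min}(S_n)\le48n/A^2<\alpha_1n/4$. □

*Proof of Corollary 1.* We intersect three events, each with failure probability at most $\delta$.

1. By (11) and a union bound, all $KT$ contexts have norm at most $L_T$.
2. Each agent's rounds form a stream, and both LinUCB indices are convex scores fixed before the contexts are drawn. Theorem 4(a) at level $\delta/u$ gives $\lambda_{\min}(S_{i,n})\ge n\sigma_-^2/4$ for all agents $i$ and all attained $n\ge n_0(1/2,\delta/u)$.
3. Put $V_{i,n}=\lambda I+S_{i,n}$. Theorem 2 of Abbasi-Yadkori et al. (2011), at level $\delta/u$, gives for all $i$ and $n$
$$\|\widehat\theta_{i,n}-\theta_i\|_{V_{i,n}}\le R\sqrt{\log(\det V_{i,n}/\lambda^d)+2\log(u/\delta)}+\sqrt\lambda S.$$

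On the first event, the trace–determinant inequality bounds the last right side by $\beta_n$. Since $\beta_n/\sqrt n$ is decreasing, every count $n\ge n_*$ attained by round $T$ satisfies
$$\|\widehat\theta_{i,n}-\theta_i\|\le\frac{2\beta_n}{\sigma_-\sqrt n}<\frac{\widetilde\gamma}4 .$$
By the triangle inequality, two certified estimates are within $\widetilde\gamma/2$ exactly when their parameters agree.

To prove (4), put $a=\sigma_-^2\widetilde\gamma^2/(256R^2)$. The inequality $1+cy\le(1+c/a)e^{ay}$ for $c,y\ge0$ gives
$$\beta_n^2\le2R^2\Big[an+d\log\Big(1+\frac{256S^2L_T^2}{\sigma_-^2\widetilde\gamma^2}\Big)+2\log\frac u\delta+1\Big].$$
Hence $64\beta_n^2<\sigma_-^2\widetilde\gamma^2n$ as soon as $an$ exceeds the sum of the last three terms in the bracket. Since $L\le L_T$ and $\widetilde\gamma\le2S$, the burn-in $n_0(1/2,\delta/u)$ is also within the order in (4). □

## B Limitations and Future Directions

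**The noise law is a modeling assumption.** Theorem 1 and Corollary 1 concern Laplace noise with an independent scale for each arm. Within the Gaussian model, our improvements are the constant in Theorem 3(b) and the burn-in in Theorem 4(b). We compare information rates and certification times. We do not claim that changing the noise lowers regret, since the noise also changes the best available reward.

**Covariance and second moments.** Theorem 3 concerns covariance. Remark 2 transfers it to the Gram matrix by using centers as large as the expected maximum of the noise. With much smaller centers, the mean of the selected context can supply additional information.

**Optimality for variance.** Theorem 2 identifies the best law for the peak density. The fraction $1/2$ is sharp for that law, but we do not claim that it is the largest value of $\inf_Kr_K(\nu)$ over all isotropic laws. We have not determined that value.
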